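# Asymptotics of top eigenvalues for large covariance matrices of AR(1) processes with coefficients spread up to the unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint limit law of the top eigenvalues of the sample covariance matrix of $N$ unit-variance AR(1) processes of length $T$, as $N/T\to c\in(0,\infty)$. The coefficients are i.i.d. on $[0,1)$, with a bounded density that is positive and Hölder continuous at $1$. The innovations are sub-Gaussian. The processes are mixed by a spatial covariance matrix of bounded norm whose diagonal has a nonzero limit law. For uniform coefficients and no mixing, the top eigenvalues are located at $\frac NT(2\log T-1)+\log\log T$. Their fluctuations converge to the spectrum of a random operator on $L^2[0,1]$, which we construct by twice renormalizing a Poisson sum of rank-one Ornstein–Uhlenbeck operators. The limit depends neither on the innovation law nor on the off-diagonal spatial covariances. Its top eigenvalue has an exponential right tail, so it is neither Tracy–Widom nor Gaussian. In particular, the separable mean-field model for these processes fails asymptotically. For an additive signal of fixed rank with uniformly random directions, we also locate the eigenvalue phase transition and find the limiting error law of the nonlinear shrinkage estimator of the top spike.

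## I. Introduction

Sensor arrays, asset markets and economic panels produce collections of time series whose number is comparable to their length. Signals are sought among the top eigenvalues of the sample covariance matrix, so one needs to know where noise alone puts these eigenvalues. The answer is well understood for separable noise with bounded covariances, where all series share one temporal covariance. Real series, however, decorrelate at different speeds.

Yeo and Papanicolaou [1, Claim 1] proposed a mean-field model, in which AR(1) processes with different coefficients are replaced by processes sharing the average coefficient. Mi and Qiu [2] calculated the limiting spectral distribution (LSD) of the resulting separable model with spatial correlations. Using [3], they derived from it a nonlinear shrinkage estimator for spikes. Both articles test the replacement numerically, with coefficients uniform on $[0,1]$. In this article we find the limit law of the top eigenvalues in the heterogeneous model itself.

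Specifically, let $U$ be the $N\times T$ matrix of samples of the stationary processes below, and let $\Sigma$ be a spatial covariance matrix:
$$
U_{i,t}=r_iU_{i,t-1}+\sqrt{1-r_i^2}\,\varepsilon_{i,t},\qquad C_N=\frac1T\Sigma^{1/2}UU^{\mathsf T}\Sigma^{1/2}.\tag{I.1}
$$
For uniform $r_i$, sub-Gaussian innovations and $\Sigma=I$, our main theorem says that
$$
\lambda_k(C_N)-\frac NT(2\log T-1)-\log\log T\ \xrightarrow{\ d\ }\ \Lambda_k ,
$$
jointly for any finitely many $k$. Here $\Lambda_1>\Lambda_2>\cdots$ are the eigenvalues of an explicit random operator $\mathcal H$, and the principal components converge to its eigenfunctions.

The theorem covers bounded coefficient densities that are positive and Hölder continuous at $1$, and bounded $\Sigma$ whose diagonal has a nonzero limit law (Definition II.1). The off-diagonal entries of $\Sigma$ only add a bounded term to the centering. For spikes in uniformly random directions, the estimator of [2] for the top spike is consistent exactly when that spike exceeds the centering by a diverging amount.

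### A. Challenges from coefficients near the unit root

There are of order $2^n$ series with $1-r_i\asymp2^n/T$, and they occupy of order $2^n$ low frequencies. Thus about $\log T$ time scales contribute equally. The top eigenvalues of the mean temporal covariance differ by $O(1)$, which is also the size of the noise. Moreover, second-order perturbation theory gives a divergent harmonic series over the scales. This is the origin of the term $\log\log T$.

Earlier results concern different regimes. For bounded separable covariances, see [4], [5] on the support of the spectrum, [6] on Tracy–Widom fluctuations and [7] on spikes. Merlevède, Najim and Tian [8] treat diverging eigenvalues for samples with a common covariance, and obtain Gaussian fluctuations under a relative spectral gap. Our model has neither feature. Onatski and Wang [9], [10] study panels in which the series have unit or local-to-unit roots, and there the principal components have deterministic limits. Random-coefficient autoregressions go back to Robinson [11] and Granger [12]. Under a different normalization, Poisson integrals of Ornstein–Uhlenbeck processes arise in [13], [14] as limits of scalar sample means and covariances.

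Describing a spectral edge by a random operator follows the example of [15]. The factorization $(1-\Gamma)^{\mathsf T}D(1-\Gamma)$ and its Neumann series are adapted from the construction of Nelson-type Hamiltonians by Lampart and Schmidt [16]. A related renormalization defines the two-dimensional Anderson Hamiltonian [17].

Section II gives the assumptions and passes to a cosine basis. Section III contains a deterministic convergence criterion, and Section IV supplies the probabilistic estimates that it requires. Section V constructs $\mathcal H$. Section VI proves the limit law and applies it to the mean-field and spiked models.

## II. Heterogeneous processes and cosine transform

The following assumptions are in force throughout.

**Definition II.1.** The *heterogeneous model* is (I.1) with $N,T\to\infty$, $N/T\to c\in(0,\infty)$, and the following properties.

1. The $r_i$ are i.i.d. on $[0,1)$ with a fixed density $g$. For some $g_1>0$ and $\delta\in(0,1)$, we have $|g(r)-g_1|\le C(1-r)^\delta$.
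2. The $\varepsilon_{i,t}$, $t\in\mathbb Z$, are i.i.d. and independent of the $r_i$. They have a fixed real sub-Gaussian law with mean $0$ and variance $1$.
3. $\Sigma$ is deterministic, real and non-negative definite, with $\|\Sigma\|\le C$. The empirical law of $w_i=\Sigma_{ii}$ converges weakly to some $\nu\ne\delta_0$.

Here and below $C$ is a constant independent of $N$, and eigenvalues are listed in decreasing order. The quantities
$$
\bar w_N=\frac{\operatorname{Tr}\Sigma}N,\quad \kappa_N=\frac{g_1N}T,\quad s_N=2\kappa_N\bar w_N,\quad d_N=s_N\log2,\quad \gamma_N=\frac{\sum_iw_i^2}{\operatorname{Tr}\Sigma}
$$
have positive limits $\bar w,\kappa,s,d,\gamma$. Put
$$
b=\int_0^1\frac{(1+r)g(r)-2g_1}{1-r}\,dr,\qquad h_N=s_N\log T+\frac{b\operatorname{Tr}\Sigma}T,\qquad \tau_N=\frac{\sum_{i\ne i'}\Sigma_{ii'}^2}{\operatorname{Tr}\Sigma}.
$$
Note that $\tau_N\le\|\Sigma\|$. The centering of the top eigenvalues will be
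$$
\mathcal E_N=h_N+\gamma_N\log\log T+\tau_N.\tag{II.1}
$$

*Remark II.2.* For uniform coefficients, $g_1=1$ and $b=-1$. The spatial model of [2] is $\alpha I$ plus $\beta$ times a normalized Wigner matrix. If that matrix is sub-Gaussian and independent of $U$, and $\alpha>2\beta>0$, we may condition on it. Then $\nu=\delta_\alpha$ and
$$
\mathcal E_N=\alpha\Big[\frac NT(2\log T-1)+\log\log T\Big]+\frac{\beta^2}\alpha+o_P(1).
$$

### A. Cosine transform

Consider the orthonormal basis of $\mathbb R^T$ given by $e_0(t)=T^{-1/2}$ and $e_j(t)=\sqrt{2/T}\cos(\pi j(t-\frac12)/T)$ for $1\le j<T$. Set
$$
z_{ij}=T^{-1/2}\sum_tU_{i,t}e_j(t),\qquad a_i=T(1-r_i),
$$
with $z_{ij}=0$ for $j\ge T$. Let $Z$ have rows $z_i=(z_{ij})_j$. Then $S=Z^{\mathsf T}\Sigma Z$ has the same nonzero eigenvalues as $C_N$.

For a generic row $(r,a,z)$, write $K=\mathbb E[zz^{\mathsf T}\mid a]$ and $\bar K=\mathbb EK$. Define
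$$
p_j=\frac{(1+r)a}{a^2+4rT^2\sin^2(\pi j/2T)},\qquad q_j=\frac{1+a}{(1+a+j)^2}.
$$
We will repeatedly use the following elementary bounds, in which $f\ge0$:
$$
q_jq_k\le(1+a+\max(j,k))^{-2},\qquad \sum_jq_j\le2,\qquad N\,\mathbb Ef(a)\le C\int_0^Tf.\tag{II.2}
$$

**Lemma II.3.** *The following hold for $j,k<T$.*

1. *$\operatorname{Tr}K=1$ and $|K_{jk}-p_j\delta_{jk}|\le2p_jp_k$.*
2. *$|K_{jk}|\le Cq_jq_k$ if $j\ne k$, and $K\preceq C\operatorname{diag}(q_j)$.*
3. *Given $a$, we have $z_j=\sum_tc_{jt}\varepsilon_t$ with $c_{jt}^2\le C/(T(1+a))$. Each $\langle z,x\rangle$ is conditionally sub-Gaussian with variance proxy $C\langle x,Kx\rangle$.*

*Proof.* Let $R=(r^{|t-t'|})$, so that $K$ is $R/T$ in the cosine basis. Let $\Delta$ be the graph Laplacian of the path, and let $\Pi$ project onto the first and last coordinates. The tridiagonal formula for $R^{-1}$ reads
$$
R^{-1}=R_0^{-1}+\frac r{1+r}\Pi,\qquad R_0^{-1}=\frac{(1-r)^2+r\Delta}{1-r^2}.
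$$
Hence $0\preceq R_0-R\preceq\frac12R_0\Pi R_0$. We have $R_0e_j=Tp_je_j$ and $\langle e_j,\Pi e_j\rangle\le4/T$. So $\operatorname{diag}(p_j)-K$ is non-negative definite, with diagonal at most $2p_j^2$. This proves 1.

Treating $r\ge\frac12$ and $r<\frac12$ separately gives $p_j\le Ca/(a+j)^2$. Thus $p_j\le Cq_j$ unless $j=0$ and $a<1$. In that case $K_{00}\le1$, and $p_0p_k\le C/k^2$ for $k\ge1$. Therefore $K_{jj}\le Cq_j$ and $|K_{jk}|\le Cq_jq_k$ for $j\neq k$. Cauchy–Schwarz and $\sum q_j\le2$ complete 2.

Finally, $|c_{jt}|\le\sqrt{2(1-r^2)}\min(1,1/a)$, and variance proxies of independent variables add. This proves 3. ∎

### B. Dyadic frequency blocks

Let $I_1=\{0,1\}$ and $I_n=\{2^{n-1},\dots,2^n-1\}$ for $n\ge2$. On $\ell^2(\mathbb N_0)$, let $P_n$ project onto the coordinates in $I_n$. Put
$$
Q_n=P_1+\dots+P_n,\qquad Q_0=0,\qquad Q_n^\perp=1-Q_n,\qquad D=\sum_nnP_n.
$$
We regard $S$ as a matrix on $\operatorname{Ran}Q_L$, where $L=\lceil\log_2T\rceil$. Integrating part 2 of Lemma II.3 gives
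$$
N\bar K\preceq C\sum_{n\le L}(L-n+1)P_n.\tag{II.3}
$$

## III. Renormalized operators in brief

This section is deterministic.

**Definition III.1.** Let $H_N$ be symmetric matrices on $\operatorname{Ran}Q_{L_N}$, uniformly bounded above, with $L_N\to\infty$. For a self-adjoint operator $H$ on $\ell^2$, we write $H_N\to H$ if $(\lambda-H_N)^{-1}Q_{L_N}\to(\lambda-H)^{-1}$ in norm for all large real $\lambda$.

Such an $H$ is bounded above and has compact resolvent. Each eigenvalue $\lambda_k(H_N)$ converges to $\lambda_k(H)$. If the latter is simple, the eigenvectors converge up to sign.

Call a matrix $\Gamma$ *raising* if $P_n\Gamma=P_n\Gamma Q_{n-1}$ for all $n$.

**Lemma III.2.** *On $\operatorname{Ran}Q_{L_N}$, let*
$$
H_N=\Theta_N-d_N(1-\Gamma_N)^{\mathsf T}D(1-\Gamma_N),
$$
*where $\Theta_N$ is symmetric, $\Gamma_N$ is raising and $0<d_N\to d>0$. Suppose that*
$$
\|D^{2/5}\Gamma_N\|\le A,\qquad\|D^{-3/10}\Theta_ND^{-3/10}\|\le A'.\tag{III.1}
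$$
*Then $H_N\preceq C(A')^3$, where $C$ depends only on $A$ and $\inf d_N$. If all entries of $\Gamma_N$ and $\Theta_N$ converge, then $H_N\to H$ for an operator $H$ determined by $d$ and the limits of the entries.*

*Proof.* Since $\Gamma_N$ is raising, $\Gamma_N^k=(Q_k^\perp\Gamma_N)\cdots(Q_1^\perp\Gamma_N)$. Hence $\|\Gamma_N^k\|\le A^k(k!)^{-2/5}$ and $\|(1-\Gamma_N)^{-1}\|\le C$. Put $Q=Q_{L_N}$ and $J_N=(1-\Gamma_N)^{-1}D^{-1/2}Q$. Then
$$
D^{1/3}J_N=D^{-1/6}Q+(D^{1/3}\Gamma_N)J_N.\tag{III.2}
$$
It follows that $\|D^{1/3}J_Nx\|\le C\|D^{-1/6}Qx\|$. Also $\|J_Nx\|\ge\|D^{-1/2}Qx\|/(1+A)$. Therefore, on $\ell^2$,
$$
G_N:=d_N+J_N^{\mathsf T}(\lambda-\Theta_N)J_N\succeq d_N+Q\big(C^{-1}\lambda D^{-1}-CA'D^{-1/3}\big).
$$
By Young's inequality, $G_N\succeq d_N/2$ once $\lambda\ge C(A')^3$. On $\operatorname{Ran}Q$ we have $G_N=J_N^{\mathsf T}(\lambda-H_N)J_N$. This gives the upper bound, and also
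$$
(\lambda-H_N)^{-1}Q=J_NG_N^{-1}J_N^{\mathsf T}.
$$

Now suppose that the entries converge. By (III.1) and $Q_m\Gamma_N=Q_m\Gamma_NQ_m$, the operators $D^{1/3}\Gamma_N$ and $D^{-1/3}\Theta_ND^{-1/3}$ are within $O(m^{-1/30})$ of their compressions to $\operatorname{Ran}Q_m$, uniformly in $N$. So they converge in norm. Hence $J_N\to J=(1-\Gamma)^{-1}D^{-1/2}$ in norm, where $\Gamma=\lim\Gamma_N$. By (III.2), $G_N$ also converges in norm, to some $G\succeq d/2$.

The limit $JG^{-1}J^{\mathsf T}$ is compact, non-negative and injective. As a function of $\lambda$ it inherits the resolvent identity. It is therefore the resolvent of a self-adjoint operator. ∎

We next put a given matrix in this form. For a symmetric array $X$ and constants $d,\gamma>0$, define
$$
\rho_n(X)=\big\|Q_{\lfloor n/4\rfloor}(XP_nX-\gamma d)Q_{\lfloor n/4\rfloor}\big\|.
$$

**Lemma III.3.** *Let $B$ and $X$ be symmetric. On $\operatorname{Ran}Q_L$, put $F=\sum_{n\le L}P_nXQ_{n-1}$, $\Gamma=(dD)^{-1}F$ and*
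$$
\Theta=B+\sum_{n\le L}P_nXP_n+\sum_{n\le L}\frac{Q_{n-1}XP_nXQ_{n-1}-\gamma d}{dn}.\tag{III.3}
$$
*Then*
$$
B+X-dD-\gamma\sum_{n\le L}\frac1n=\Theta-d(1-\Gamma)^{\mathsf T}D(1-\Gamma).
$$
*Suppose that $\|B\|$, $\max_{n\le L}\|P_nXQ_n\|$ and $\sum_{n_0<n\le L}\rho_n(X)$ are at most $A$. Then*
$$
\|D^{2/5}\Gamma\|\le C,\qquad\|D^{-3/10}\Theta D^{-3/10}\|\le C\log(2+n_0),
$$
*where $C$ depends only on upper bounds for $A$, $\gamma$ and $1/d$. If $n_1\ge\max(4m,n_0)$, the terms $n>n_1$ of (III.3) contribute at most $A/(dn_1)$ to $\|Q_m\Theta Q_m\|$.*

*Proof.* The identity follows by expanding the product. The summands of $F$ have orthogonal ranges, so $\|D^{2/5}\Gamma\|^2\le(A/d)^2\sum n^{-6/5}$. The last assertion follows from the definition of $\rho_n$.

The $n$-th term of the last sum in (III.3) has norm at most $C/n$. Thus $\|Q_m\Theta Q_m\|\le C\log(4m+n_0)$. Group the blocks according to $2^k\le n<2^{k+1}$. The weighted norm of $\Theta$ is then at most
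$$
C\sum_{k,k'\ge0}2^{-3(k+k')/10}\log\big(2^{\max(k,k')+3}+n_0\big)\le C\log(2+n_0).\qquad∎
$$

## IV. Mean, temporal and spatial parts of the covariance matrix

Let $\Sigma^o$ be the off-diagonal part of $\Sigma$. On $\operatorname{Ran}Q_L$, write
$$
S=h_N-d_ND+B_N+V+W,\tag{IV.1}
$$
where
$$
B_N=\mathbb ES-h_N+d_ND,\qquad V=\sum_iw_i(z_iz_i^{\mathsf T}-\bar K),\qquad W=Z^{\mathsf T}\Sigma^oZ.
$$
We estimate these parts in turn, with four standard tools.

- *Bernstein's inequality* [18, Sec. 2.8]. If the $X_i$ are independent and $\sum\mathbb E|X_i|^k\le k!\,v\epsilon^{k-2}$ for all $k\ge2$, then $\mathbb P(|\sum(X_i-\mathbb EX_i)|>y)\le2e^{-y^2/(4v+2\epsilon y)}$.
- *The Efron–Stein inequality* [18, Thm. 3.1]. For a function $f$ of independent variables, $\operatorname{Var}f\le\sum\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$-th variable.
- *Nets* [19, Sec. 4.4]. The norm of a bilinear form on Euclidean spaces of dimension at most $k$ is at most twice its maximum over two fixed sets of at most $9^k$ unit vectors.
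- *Decoupling* [20, Thm. 3.1.1]. If $Z$ has independent rows and $Z'$ is an independent copy, then $\mathbb E|Z^{\mathsf T}\Sigma^oZ|\le C\,\mathbb E|Z^{\mathsf T}\Sigma^oZ'|$ for every seminorm, with $C$ universal.

### A. The mean

**Lemma IV.1.** *We have $\|B_N\|\le C$.*

*Proof.* We have $\mathbb ES=\bar w_NN\bar K$. By Lemma II.3 and (II.2), its off-diagonal entries are at most $C/(1+j+k)$ in absolute value. By Hilbert's inequality they form a bounded matrix.

For $a\ge1+j$, Lemma II.3 gives $K_{jj}=(1+r)/a+O(a^{-2}+j^2a^{-3})$. Hence, for $1+j\le u\le T$,
$$
N\,\mathbb E[K_{jj};a>u]=2\kappa_N\log\frac Tu+\frac NTb+O\Big(\frac{1+j}u+\Big(\frac uT\Big)^\delta\Big).\tag{IV.2}
$$
The range $a\le1+j$ contributes $O(1)$. Taking $u=1+j$, we get $\mathbb ES_{jj}=h_N-d_Nn+O(1)$ for $j\in I_n$. This also holds for the zero entries with $T\le j<2^L$. ∎

### B. Temporal fluctuations

For $u\ge0$, define $V^{>u}$ as the centered version of $\sum_iw_iz_iz_i^{\mathsf T}1_{a_i>u}$. Thus $V^{>0}=V$.

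**Lemma IV.2.** *For all $n\ge1$, $u\ge0$ and $y\ge C$,*
$$
\mathbb P\big(\|P_nV^{>u}Q_n\|>y\big)\le2e^{-(2^n+u)y/C}.
$$
*In particular, $A_V=\max_n\|P_nVQ_n\|$ satisfies $\mathbb EA_V\le C$.*

*Proof.* Take unit vectors $x\in\operatorname{Ran}P_n$ and $x'\in\operatorname{Ran}Q_n$. Let $X_i=w_i\langle z_i,x\rangle\langle z_i,x'\rangle1_{a_i>u}$. By Lemma II.3, the product of the two conditional variance proxies is at most $C(a_i+2^n)^{-2}$. Hence, for $k\ge2$,
$$
\sum_i\mathbb E|X_i|^k\le k!\,C^k\int_u^\infty(a+2^n)^{-k}da\le k!\,C^k(2^n+u)^{1-k}.\tag{IV.3}
$$
Apply Bernstein's inequality and a union bound over two nets of size $9^{2^n}$. ∎

Split $V$ into its block triangular parts and use orthogonality of ranges. For $0\le m<L$, this gives the first of the bounds
$$
\|Q_m^\perp VQ_m^\perp\|\le2A_V\sqrt{L-m},\qquad\mathbb E\|ZQ_m^\perp\|^2\le C(L-m).\tag{IV.4}
$$
The second follows from the first with $\Sigma=I$, together with (II.3).

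The next lemma identifies the coefficient of $\log\log T$. In it, $\rho_n$ is formed with $\gamma_N$ and $d_N$.

**Lemma IV.3.** *For $n\le L$, we have $\mathbb E\rho_n(V)\le C(2^{-n/4}+2^{-\delta(L-n)})$.*

*Proof.* We may assume $n\ge4$. For $j,k<2^{n/4}$, put
$$
\zeta_{ij}=w_i(z_{ij}P_nz_i-\mathbb E[z_{ij}P_nz_i]),\qquad v_j=\sum_i\zeta_{ij}.
$$
Then $(VP_nV)_{jk}=\langle v_j,v_k\rangle$. We will show that
$$
\operatorname{Var}\langle v_j,v_k\rangle\le C2^{-n},\qquad
\mathbb E\langle v_j,v_k\rangle=\delta_{jk}\big(\gamma_Nd_N+O(2^{-\delta(L-n)})\big)+O(2^{-n/2}).\tag{IV.5}
$$
The lemma follows by bounding the diagonal error in operator norm and the other errors in Hilbert–Schmidt norm.

*Variance.* Lemma II.3 gives $\mathbb E[\|z_jP_nz\|^4\mid a]\le C4^n(a+2^n)^{-4}$. So $\sum_i\langle\zeta_{ij},\zeta_{ik}\rangle$ has variance at most $C2^{-n}$.

The remaining sum $\sum_{i\ne i'}\langle\zeta_{ij},\zeta_{i'k}\rangle$ has variance at most $2\operatorname{Tr}(\operatorname{Cov}v_j\operatorname{Cov}v_k)$. These covariances have rank at most $2^n$. By (IV.3) for second moments, they have norm at most $C2^{-n}$. This proves the variance bound.

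*Mean.* We have
$$
\mathbb E\langle v_j,v_k\rangle=\Big(\sum_iw_i^2\Big)\sum_{l\in I_n}\operatorname{Cov}(z_jz_l,z_kz_l),
$$
$$
\mathbb E[z_jz_kz_l^2\mid a]=K_{jk}K_{ll}+2K_{jl}K_{kl}+(\mathbb E\varepsilon^4-3)\sum_tc_{jt}c_{kt}c_{lt}^2.
$$
The last two terms are $O((a+2^n)^{-4})$ and $O(T^{-1}(a+2^n)^{-2})$. Also $\bar K_{jl}\bar K_{kl}=O(N^{-2}4^{-n})$. After summation, these three terms contribute $O(2^{-n})$.

For the first term, use $\sum_{l\in I_n}|K_{jk}|K_{ll}\le C2^n(a+2^n)^{-2}$. Its total contribution is therefore bounded, and the range $a\le2^{n/2}$ contributes $O(2^{-n/2})$. If $j\ne k$, there is an extra factor $q_k\le2^{-n/2}$ in the remaining range. This proves (IV.5) when $j\ne k$ or $n=L$.

Finally, let $j=k$, $n<L$ and $2^{n/2}<a\le T$. By part 1 of Lemma II.3,
$$
\frac NT\,g\Big(1-\frac aT\Big)K_{jj}K_{ll}=\frac{4\kappa_N}{a^2+\pi^2l^2}\Big[1+O\Big(2^{-n/2}+\Big(\frac{a+2^n}T\Big)^\delta\Big)\Big].
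$$
Integrate in $a$ and sum over $l\in I_n$. Since $\delta<1$, the error is $O(2^{-n/2}+2^{-\delta(L-n)})$, including the cost of extending the integral to $(0,\infty)$. The main term is
$$
\sum_{l\in I_n}\frac{2\kappa_N}l=2\kappa_N\log2+O(2^{-n}).
$$
Since $2\kappa_N\log 2\cdot N^{-1}\sum w_i^2=\gamma_Nd_N$, this proves (IV.5). ∎

### C. Spatial cross correlations

Define the seminorm $|X|_*=\max_n\|Q_{n-1}^\perp XQ_n\|$.

**Lemma IV.4.** *For $0\le m<L$,*
$$
\mathbb E|Q_m^\perp WQ_m^\perp|_*\le C\sqrt{L-m},\qquad \mathbb E\|Q_m^\perp WQ_m^\perp\|\le C\sqrt{L-m}\,\log(2(L-m)).
$$

*Proof.* By decoupling, for the first bound it suffices to estimate $\mathbb E|Z^{\mathsf T}\Psi|_*$, where $\Psi=\Sigma^oZ'Q_m^\perp$. Condition on $Z'$ and on all the $a_i$. Let $\Omega_n$ be the positive diagonal $N\times N$ matrix with
$$
(\Omega_n)_{ii}^2=2^n\max_{j\in I_n}q_j(a_i).
$$
The $q_j$ in one block are comparable, so (II.2) gives $\sum_n\Omega_n^2\preceq C$.

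For a unit vector $x\in\operatorname{Ran}P_n$, the variable $\langle v,Zx\rangle$ is sub-Gaussian with variance proxy $C2^{-n}\|\Omega_nv\|^2$. Take a net for $x$, and a net for $v\in\operatorname{Ran}(\Psi Q_n)$ in the norm $\|\Omega_nv\|$. Both spaces have dimension at most $2^n$. Thus, for $y\ge C$,
$$
\|P_nZ^{\mathsf T}v\|\le y\|\Omega_nv\|\qquad\text{for all }v\in\operatorname{Ran}(\Psi Q_n),
$$
except with probability $2e^{-2^ny^2/C}$. The least $y_*$ that works for all $n$ therefore has bounded conditional mean.

If $x\in\operatorname{Ran}Q_k$, then $\Psi x\in\operatorname{Ran}(\Psi Q_n)$ for every $n\ge k$. Consequently,
$$
\|Q_{k-1}^\perp Z^{\mathsf T}\Psi x\|^2\le y_*^2\sum_n\|\Omega_n\Psi x\|^2\le Cy_*^2\|\Psi x\|^2.
$$
The first bound now follows from (IV.4).

A symmetric matrix $X$ supported on at most $2^k$ consecutive blocks has $\|X\|\le(k+1)|X|_*$. To see this, split the blocks into two halves. The off-diagonal part has norm at most $|X|_*$, and induction applies to the two diagonal parts. This gives the second bound. ∎

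**Lemma IV.5.** *Let $M=\lfloor L/4\rfloor$, and let $x$ be a fixed, finitely supported unit vector. Then*
$$
\|Q_MWQ_M\|=o_P(1),\qquad\mathbb E\|P_nWx\|^2\le CL(L-n+1)2^{n-L}\quad(n\le L),
$$
$$
\|Wx\|^2=\tau_Nd_NL+o_P(L).
$$

*Proof.* For any $x,x'$, independence gives
$$
\mathbb E\langle x',Wx\rangle^2=\tau_N\operatorname{Tr}\Sigma\,\big(\langle x,\bar Kx\rangle\langle x',\bar Kx'\rangle+\langle x,\bar Kx'\rangle^2\big).
$$
With (II.3), this yields the second assertion and $\mathbb E\|Q_MWQ_M\|_{\rm HS}^2\le C4^ML^2/N\to0$. Sum over a basis of vectors $x'$, using $\operatorname{Tr}\bar K=1$ and Lemma IV.1. This gives $\mathbb E\|Wx\|^2=\tau_Nd_NL+O(1)$.

It remains to prove concentration. Let $f(v)=(L+\|v\|^2)^{1/2}$. Its gradient has norm at most $1$ and is $L^{-1/2}$-Lipschitz. Put $y_i=\sum_{i'\ne i}\Sigma_{ii'}z_{i'}$. Setting $z_i=0$ subtracts from $Wx$ the two vectors
$$
\Delta_i'=\langle y_i,x\rangle z_i,\qquad\Delta_i''=\langle z_i,x\rangle y_i.
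$$
Let $\eta$ and $\eta_i$ be the gradients of $f$ before and after this change. By the mean value theorem, $f(Wx)$ changes by at most
$$
|\langle\eta_i,\Delta_i'\rangle|+|\langle\eta,\Delta_i''\rangle|+L^{-1/2}(\|\Delta_i'\|+\|\Delta_i''\|)^2.\tag{IV.6}
$$

The row $z_i$ is independent of $(y_i,\eta_i)$. From Lemma II.3, (II.2), (II.3) and $\sum_{i'}\Sigma_{ii'}^2\le C$, we obtain
$$
\mathbb E\|z_i\|^4+\mathbb E\|y_i\|^4\le C,\qquad \mathbb E\langle z_i,x\rangle^4+\mathbb E\langle y_i,x\rangle^4\le\frac CN,\qquad\|\bar K\|+\mathbb E\langle y_i,x\rangle^2\le\frac{CL}N.
$$
So the expected sums of squares of the first and third terms in (IV.6) are $O(L^2/N)$ and $O(1/L)$. For the second term,
$$
\sum_i\langle z_i,x\rangle^2\langle y_i,\eta\rangle^2\le\Big(\sum_i\langle z_i,x\rangle^4\|y_i\|^2\Big)^{1/2}\|\Sigma^oZ\|,
$$
which has mean $O(\sqrt L)$ by (IV.4).

The Efron–Stein inequality gives $\operatorname{Var}f(Wx)=O(\sqrt L)$. Since $\mathbb Ef(Wx)^2=O(L)$, we conclude that $\|Wx\|^2-\mathbb E\|Wx\|^2=o_P(L)$. ∎

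## V. A renormalized Poisson sum of Ornstein–Uhlenbeck operators

Let $(\tilde a_i,\tilde w_i)$ be a Poisson process on $(0,\infty)\times[0,\infty)$ with intensity $\kappa\,da\otimes\nu$. Given these points, let $\xi_i$ be independent centered Gaussian processes on $[0,1]$ with covariance $e^{-\tilde a_i|t-t'|}$. Identify $L^2[0,1]$ with $\ell^2$ through the basis $1,\sqrt2\cos\pi t,\sqrt2\cos2\pi t,\dots$, and write $\xi_{ij}$ for the coefficients of $\xi_i$.

The first renormalization is entrywise:
$$
\mathcal S_{jk}=\lim_{u\to\infty}\Big(\sum_{\tilde a_i\le u}\tilde w_i\xi_{ij}\xi_{ik}-s\,\delta_{jk}\log u\Big).\tag{V.1}
$$
Put $\mathcal B=\mathbb E\mathcal S+dD$ and $\mathcal V=\mathcal S-\mathbb E\mathcal S$. Let $\mathcal V^{>u}$ be the centered contribution of the points with $\tilde a_i>u$.

**Lemma V.1.** *The limits (V.1) exist almost surely and in $L^2$. The entries of $B_N$ converge to those of $\mathcal B$. For each $u\ge0$, the entries of $V^{>u}$ converge jointly in law to those of $\mathcal V^{>u}$.*

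*Proof.* For fixed $a$, Riemann sums show that $K_{jk}\to\mathbb E[\xi_j\xi_k\mid\tilde a=a]$. By Lemma II.3, this limit is $2\delta_{jk}/a+O_{j,k}(a^{-2})$ for large $a$. So the means in (V.1) converge. The centered sums form a martingale in $u$ with variance at most $C\int(1+a)^{-2}da$. This proves existence.

Given $a$, finitely many $z_j$ converge in law to the corresponding $\xi_j$, by Lindeberg's theorem and $c_{jt}^2\le C/T$. The pairs $(a_i,w_i)$ are independent, with total intensity
$$
\frac NTg(1-a/T)\,da\otimes\frac1N\sum_i\delta_{w_i}.
$$
Each has probability $O(1/N)$ of lying in a given bounded range of $a$. By the Poisson limit theorem, the contribution of $u<a_i\le u'$ to $\sum w_iz_iz_i^{\mathsf T}$ converges in finite-dimensional law to the corresponding Poisson sum. The means converge as well.

The rows with $a_i>u'$ contribute variance $O(1/u')$ to each entry. By (IV.2) and Lemma II.3, they contribute mean
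$$
(h_N-s_N\log u')\delta_{jk}+O_{j,k}(1/u')+o(1).
$$
Let $N\to\infty$, and then $u'\to\infty$. ∎

The second renormalization produces the operator.

**Theorem V.2.** *Almost surely there is a self-adjoint operator $\mathcal H$ on $L^2[0,1]$ such that*
$$
Q_m\mathcal SQ_m-\gamma\log\log2^m\ \to\ \mathcal H\qquad(m\to\infty)
$$
*in the sense of Definition III.1. Its law depends only on $\kappa$ and $\nu$. Its eigenvalues $\Lambda_1>\Lambda_2>\cdots$ are almost surely simple. With $w_*=\max\operatorname{supp}\nu$,*
$$
\lim_{x\to\infty}\frac1x\log\mathbb P(\Lambda_1>x)=-\frac1{2w_*}.\tag{V.2}
$$

*Proof. Existence.* By Lemma V.1, the portmanteau theorem and Fatou's lemma, Lemmas IV.1–IV.3 pass to the limit. Thus $\|\mathcal B\|\le C$, the tail bound of Lemma IV.2 holds for $\mathcal V^{>u}$, and $\mathbb E\rho_n(\mathcal V)\le C2^{-n/4}$.

Almost surely, therefore, Lemma III.3 applies to $(\mathcal B,\mathcal V)$ with $n_0=0$ and one finite $A$ for all cutoffs. Its last assertion shows that the entries of (III.3) converge. The sequence $\sum_{n\le m}1/n-\log\log2^m$ also converges, say to $\chi$. Absorbing $\gamma$ times this sequence into $\Theta$ and applying Lemma III.2 gives $\mathcal H$.

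By the resolvent identity, this convergence is preserved when a fixed finite-rank operator is subtracted. Hence subtracting finitely many terms $\tilde w_i\xi_i\otimes\xi_i$ from $\mathcal H$ leaves a function of the remaining points.

*Simplicity.* Discard the points with $\tilde w_i=0$, and order the others by $\tilde a_i$. Put
$$
\mathcal H_k=\mathcal H-\sum_{i\le k}\tilde w_i\xi_i\otimes\xi_i.
$$
Given all the $(\tilde a_i,\tilde w_i)$, the process $\xi_k$ is independent of $\mathcal H_k$ and has injective covariance. So, almost surely, it is orthogonal to no eigenspace of $\mathcal H_k$.

Suppose that $\lambda$ is a multiple eigenvalue of $\mathcal H_{k-1}$. Some eigenvector is orthogonal to $\xi_k$, so $\lambda$ is also an eigenvalue of $\mathcal H_k$. Choose $\varphi$ in the latter eigenspace with $\langle\varphi,\xi_k\rangle\ne0$. Every $\lambda$-eigenvector $\psi$ of $\mathcal H_{k-1}$ satisfies
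$$
0=\langle\varphi,(\mathcal H_{k-1}-\lambda)\psi\rangle=\tilde w_k\langle\varphi,\xi_k\rangle\langle\xi_k,\psi\rangle.
$$
So all these $\psi$ are orthogonal to $\xi_k$ and are eigenvectors of $\mathcal H_k$, and $\varphi$ is a further one. The multiplicity therefore increases at every step. This is impossible, because $\mathcal H_k\preceq\mathcal H$ and $\mathcal H$ has finitely many eigenvalues in $[\lambda,\infty)$.

*Lower tail bound.* Fix a small $\epsilon>0$, and obtain $\mathcal H'$ by removing the points with $\tilde a_i\le\epsilon$. For some constant $y$, with probability at least $\frac12$, the spectral subspace of $\mathcal H'$ for $[-y,\infty)$ contains a unit vector $\psi$ within $\epsilon$ of the constant function $1$.

Independently, with positive probability, some point has $\tilde a_i\le\epsilon$ and $\tilde w_i\ge w_*-\epsilon$. Then
$$
\Lambda_1\ge-y+(w_*-\epsilon)\langle\xi_i,\psi\rangle^2.
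$$
The inner product is conditionally centered Gaussian, with standard deviation at least $e^{-\epsilon/2}-\epsilon$. Letting $x\to\infty$ and then $\epsilon\to0$ gives the lower bound in (V.2).

*Upper tail bound.* For large $x$, let $u=\sqrt x$, $m=\lceil2\log_2x\rceil$ and $n_0=\lceil x^2\rceil$. Outside an event of probability $Ce^{-x^{7/6}/C}$, the limiting estimates above give
$$
\sup_{n>m}\|P_n\mathcal VQ_n\|\le C,\qquad\sum_{n>n_0}\rho_n(\mathcal V)\le1,\qquad\max_{n\le m}\|P_n\mathcal V^{>u}Q_n\|\le x^{2/3}.
$$
Lemmas III.3 and III.2, applied to $X=\mathcal V-Q_m\mathcal VQ_m$, yield $\mathcal H-Q_m\mathcal VQ_m\preceq C\log^3x$. The points with $\tilde a_i\le u$ have a non-negative definite mean contribution. Hence
$$
\Lambda_1\le\sum_{\tilde a_i\le u}\tilde w_i\|\xi_i\|^2+2mx^{2/3}+C\log^3x.
$$
For $0<t<1/(2w_*)$, Jensen's inequality gives $\mathbb Ee^{tw_*\|\xi_i\|^2}\le(1-2tw_*)^{-1/2}$, whatever the rate $\tilde a_i$. The Poisson sum therefore has exponential moment $e^{O(\sqrt x)}$ at $t$. Markov's inequality completes (V.2). ∎

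*Remark V.3.* The Fourier transform of $\int_0^ue^{-a|t|}da$ is $\log(1+u^2/\omega^2)$. So $\mathbb E\mathcal S$ is $-\kappa\bar w$ times the Dirichlet logarithmic Laplacian [21] of the interval. The Gaussian and Tracy–Widom laws have superexponential right tails, so (V.2) distinguishes $\Lambda_1$ from both.

## VI. Top eigenvalues of large sample covariance matrices of heterogeneous processes

We can now prove the main result. Let $f_k$ be a unit eigenvector for the $k$-th eigenvalue of $U^{\mathsf T}\Sigma U$, that is, the $k$-th principal component. Put $\hat f_k(t)=\sqrt Tf_k(\lceil Tt\rceil)$. Let $\psi_k$ be the $k$-th normalized eigenfunction of $\mathcal H$.

**Theorem VI.1 (Limit law of the top eigenvalues).** *In the heterogeneous model of Definition II.1, with $\mathcal E_N$ given by (II.1), for every fixed $k$,*
$$
\big(\lambda_1(C_N)-\mathcal E_N,\dots,\lambda_k(C_N)-\mathcal E_N\big)\ \xrightarrow{\ d\ }\ (\Lambda_1,\dots,\Lambda_k).
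$$
*Jointly with this, and up to signs, $(\hat f_1,\dots,\hat f_k)$ converges in law to $(\psi_1,\dots,\psi_k)$ in $L^2[0,1]^k$.*

*Proof.* Let $F,\Gamma,\Theta$ be given by Lemma III.3 for $(B_N,V,d_N,\gamma_N)$. By Lemmas IV.1–IV.3, its hypotheses hold with $n_0=0$ and $A=O_P(1)$.

Put $M=\lfloor L/4\rfloor$ and $F'=Q_M^\perp WQ_M$, which is raising. Put also $\chi_N=\sum_{n\le L}1/n-\log\log T$, so that $\chi_N\to\chi$. Expanding the product and using (IV.1), we find
$$
S-\mathcal E_N=\Theta_N-d_N(1-\Gamma_N)^{\mathsf T}D(1-\Gamma_N).
$$
Here $\Gamma_N=\Gamma+(d_ND)^{-1}F'$ and $\Theta_N=\Theta+\gamma_N\chi_N+\Theta'$, with
$$
\Theta'=Q_MWQ_M+Q_M^\perp WQ_M^\perp+\frac{F^{\mathsf T}D^{-1}F'+F'^{\mathsf T}D^{-1}F}{d_N}+\Big(\frac{F'^{\mathsf T}D^{-1}F'}{d_N}-\tau_N\Big).
$$

We first check the norms. Lemma IV.4 gives $\|F'\|=O_P(\sqrt L)$ and $\|W\|=O_P(\sqrt L\log L)$. Hence
$$
\|D^{-3/5}F'\|=o_P(1),\qquad\|D^{-1/2}F'\|=O_P(1),\qquad\|D^{-3/10}Q_M^\perp WQ_M^\perp D^{-3/10}\|=o_P(1).
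$$
Moreover, $\|Q_M^\perp D^{-1/2}F\|^2\le A_V^2\sum_{M<n\le L}1/n=O_P(1)$. So the last two terms of $\Theta'$ have norm $O_P(1)$. The first has norm $o_P(1)$ by Lemma IV.5. Thus both norms in (III.1) are $O_P(1)$.

Next we check the entries. Every fixed entry of $F'$ and of $Q_M^\perp WQ_M^\perp$ is eventually zero. For fixed, finitely supported unit vectors $x,x'$, Lemma IV.5 gives
$$
|\langle Fx',D^{-1}F'x\rangle|\le\frac{A_V}M\sum_{n\le L}\|P_nWx\|=O_P(L^{-1/2}),
$$
$$
\Big|\langle F'x,D^{-1}F'x\rangle-\frac{\|Wx\|^2}L\Big|\le\frac4{L^2}\sum_{n\le L}(L-n)\|P_nWx\|^2=O_P(L^{-1}).
$$
The same lemma gives $\|Wx\|^2/L=\tau_Nd_N+o_P(1)$. By polarization, every entry of $\Theta'$ tends to zero in probability.

Consider the tight bounds above jointly with the entries of $V$, $F'$ and $\Theta'$. Every subsequence has a further subsequence along which these converge in law. By Skorokhod's representation we may assume almost sure convergence. The bounds are then finite uniformly along the subsequence, and by Lemma V.1 the three arrays tend entrywise to $\mathcal V$, $0$ and $0$.

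The uniform tail estimate in Lemma III.3 allows us to pass to the limit in (III.3). Hence the entries of $\Gamma_N$ and $\Theta_N$ have the same limits as in the construction of $\mathcal H$. Lemma III.2 gives $S-\mathcal E_N\to\mathcal H$. The law of this limit does not depend on the subsequence, so the eigenvalues converge.

Since the $\Lambda_k$ are simple, the eigenvectors of $S$ converge in $\ell^2$ up to sign. Passing from these vectors to the step functions $\hat f_k$ is an isometry, and the step function of each $e_j$ converges to the corresponding cosine. This proves the last assertion. ∎

### A. Intermediate eigenvalues and the mean-field model

The same estimates describe the eigenvalues between the top and the bulk.

**Proposition VI.2.** *In the heterogeneous model, for all $1\le k\le\min(N,T)$,*
$$
\mathbb E\Big|\lambda_k(C_N)-s_N\log\frac Tk\Big|\le C\Big(1+\log\frac Tk\Big)^{2/3}.
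$$
*If the empirical spectral distribution of $C_N$ converges in probability along a subsequence to a non-random $\mu$, then $\log\mu((x,\infty))\sim-x/s$ as $x\to\infty$.*

*Proof.* Choose $m$ with $2^m<k\le2^{m+1}$, taking $m=0$ for $k=1$. Put $X=\|Q_m^\perp(V+W)Q_m^\perp\|$. By (IV.4) and Lemma IV.4, $\mathbb EX\le C(L-m)^{2/3}$.

Since $\operatorname{rank}Q_m<k$, the min–max principle and (IV.1) give $\lambda_k\le d_N(L-m)+C+X$. Compression to $\operatorname{Ran}P_{m+2}$, which has dimension at least $k$, gives $\lambda_k\ge d_N(L-m)-C-X$. If $m+2>L$, use $\lambda_k\ge0$ instead. As $d_N(L-m)=s_N\log(T/k)+O(1)$, the first assertion follows.

Now take $k=\lceil\epsilon N\rceil$. The upper $\epsilon$-quantile of $\mu$ is then $(s+o(1))\log(1/\epsilon)$ as $\epsilon\to0$. This is the second assertion. ∎

The separable mean-field LSD has compact support. It is therefore not the LSD of the heterogeneous model, for any choice of the common coefficient in $[0,1)$.

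### B. Low-rank spikes and nonlinear shrinkage

Finally, consider the additive model of [2],
$$
Y_N=C_N+\Phi\operatorname{diag}(\theta_1,\dots,\theta_p)\Phi^{\mathsf T}.
$$
The rank $p$ is fixed. The matrix $\Phi$ is a uniformly random orthonormal $p$-frame in $\mathbb R^N$, independent of $U$. The deterministic strengths $\theta_1\ge\dots\ge\theta_p\ge0$ may depend on $N$.

**Theorem VI.3 (Eigenvalue phase transition).** *In this model, for every fixed $k$, the eigenvalue $\lambda_k(Y_N)$ differs by $o_P(1)$ from the $k$-th largest of the numbers*
$$
\theta_1+\bar w_N,\ \dots,\ \theta_p+\bar w_N,\ \lambda_1(C_N),\ \lambda_2(C_N),\ \dots
$$

*Proof.* Let $\Pi$ project onto the top $\lfloor N/L^4\rfloor$ eigenvectors of $C_N$. By Proposition VI.2 and the uniformity of $\Phi$,
$$
\|C_N\|=O_P(L),\qquad\|C_N(1-\Pi)\|=O_P(\log L),\qquad\|\Pi\Phi\|=O_P(L^{-2}).
$$
Orthonormalize $(1-\Pi)\Phi$ to obtain $\Phi'$. A product $O$ of $p$ plane rotations satisfies $O\Phi'=\Phi$ and $\|O-I\|=O_P(L^{-2})$. Conjugation by $O$ changes $C_N$ by $O_P(1/L)$ in norm. So we may replace $\Phi$ by $\Phi'$.

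After this replacement, $Y_N$ commutes with $\Pi$ and equals $C_N$ on $\operatorname{Ran}\Pi$. On the complement, write it as
$$
\begin{pmatrix}A_1&A_2^{\mathsf T}\\A_2&A_3\end{pmatrix},\qquad A_1=\operatorname{diag}(\theta_l)+\Phi'^{\mathsf T}C_N\Phi',\qquad\|A_2\|+\|A_3\|=O_P(\log L).
$$
The variable $\operatorname{Tr}C_N=\sum\Sigma_{ii'}\langle z_i,z_{i'}\rangle$ has mean $\operatorname{Tr}\Sigma$ and variance $O(N)$. The second moments of a uniform frame give $\Phi^{\mathsf T}C_N\Phi=N^{-1}(\operatorname{Tr}C_N)I+O_P(L/\sqrt N)$. Hence $\lambda_l(A_1)=\theta_l+\bar w_N+o_P(1)$.

Suppose that $\theta_l\ge\sqrt L$, and put $y=\lambda_l(A_1)-\|A_3\|$. With probability tending to one, $y\ge\sqrt L/2$. The block matrix is then dominated by $(A_1+\|A_2\|^2/y)\oplus(A_3+y)$. Its $l$-th eigenvalue thus lies between $\lambda_l(A_1)$ and $\lambda_l(A_1)+\|A_2\|^2/y$, and so equals $\theta_l+\bar w_N+o_P(1)$.

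By Weyl's inequality, all its other eigenvalues are at most $\sqrt L+O_P(\log L)$. So are the numbers $\theta_l+\bar w_N$ with $\theta_l<\sqrt L$. Since $\lambda_k(C_N)/L\to d$ in probability, with probability tending to one none of these is among the top $k$. ∎

In particular, bounded spikes do not change the limit in Theorem VI.1. The transition occurs in a window of width of order one around $\mathcal E_N$.

**Corollary VI.4 (Error of the shrinkage estimator).** *In the setting of Theorem VI.3, let $\mathcal G$ be the Cauchy transform of a compactly supported probability measure with mean $\bar w$, such as the mean-field LSD. Let $\hat\theta_1=1/\mathcal G(\lambda_1(Y_N))$. If $\theta_1-\mathcal E_N\to\vartheta\in[-\infty,\infty]$, then*
$$
\hat\theta_1-\theta_1\ \xrightarrow{\ d\ }\ (\Lambda_1-\bar w-\vartheta)^+
$$
*in the extended real line. Moreover, $\hat\theta_1-\theta_1\to0$ in probability if and only if $\theta_1-\mathcal E_N\to+\infty$.*

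*Proof.* We have $1/\mathcal G(\lambda)=\lambda-\bar w+O(1/\lambda)$ as $\lambda\to\infty$. Theorem VI.3 therefore gives
$$
\hat\theta_1-\theta_1=(\lambda_1(C_N)-\bar w-\theta_1)^++o_P(1).
$$
Theorem VI.1 yields the limit law. By (V.2), $\Lambda_1$ is unbounded above, so the limit vanishes almost surely only if $\vartheta=+\infty$. Passing to subsequences proves the equivalence. ∎

*Remark VI.5.* For $N=4000$ and $T=8000$, the sizes simulated in [2], uniform coefficients and $\Sigma=I$ give $\mathcal E_N\approx10.7$. Such slow growth is easy to miss in numerical experiments. We prove no rate of convergence in Theorem VI.1, and we do not treat coefficient densities that vanish or diverge at $1$.
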